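# Rigidity Point of View on Interconnections of Bridge Converters: When Energy Distribution Separates from Terminal Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For buck converters in parallel, the distribution of power can be controlled with no effect on the load. This paper determines which interconnections share that property. We consider averaged lossless half- or full-bridge converters, each with its own dc-side storage, placed on the edges (arms) of an arbitrary connected graph. The terminal voltages define a drawing of the graph that extends the phasor diagram. Stored energy can be redistributed freely, for every load and with no effect on the terminals, if and only if this drawing is parallel rigid. Rigid or not, the reachable distributions are computed exactly. Duty-cycle limits add no obstruction between periodic regimes that differ only in their energy levels and respect the limits strictly. Suppose now that the drawing is rigid and that the terminal signals settle exponentially to waveforms of known frequencies. Then a load-independent feedback, which does not enforce duty-cycle limits, balances the energies without frequency separation and attains the global minimum of a quadratic cost. Finally, we find the least number of arms that links isolated two- and three-terminal systems and is rigid for all nondegenerate terminal voltages. For two three-phase systems this number is seven.

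## I. Introduction

Large power converters are usually assembled from smaller ones. Parallel supplies, star and delta compensators, modular multilevel converters and modular matrix converters all consist of controlled arms wired along a graph. They have more inputs than terminal regulation requires, and the spare inputs decide how power is shared among the arms.

The difficulty is to use this freedom without disturbing the terminals. For parallel buck converters, Trégouët and Delpoux [2] replaced the usual frequency separation by a change of coordinates. Kreiss et al. [1] obtained two fully independent subsystems, explained the splitting by Casimir functions, and reached the optimal distribution for an unknown load. They list nonlinear converter models and duty-cycle limits among the questions left open.

On other graphs the separation can fail. A delta compensator cannot be balanced when its positive- and negative-sequence voltages have equal amplitudes, and a star compensator has the same defect for currents [3]. The six-arm ring needs a common-mode voltage [4]. The matrix converter needs special measures when its two frequencies meet [5], [6].

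The closest earlier works are those of Himmelmann and Hiller [7] and Karwatzki and Mertens [8]. They derive decoupled current coordinates for general topologies and design balancing strategies from mean arm powers. Optimization of the injected signals [9] and convergence guarantees [10] have been studied for particular topologies. To our knowledge, there is no criterion that says which graphs and operating points can be balanced and that is necessary against every possible control.

We obtain one from rigidity theory. A drawing of a graph is *parallel rigid* if the directions of its edges determine it up to translation and scaling [11]. The notion is known in formation control as bearing rigidity [12]. Its connection with converter networks appears to be new.

There are three contributions.

1. Theorem 1 gives the exact set of energy distributions reachable along a prescribed terminal trajectory. The obstructions are parallel redrawings of the voltage diagram. No averaging over the line period is used.
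2. Theorem 2 shows that, for terminal signals settling exponentially to known frequencies, balancing is possible for all loads and all arm power mismatches exactly when the diagram is rigid. One load-independent feedback then converges to the global optimum of the nonconvex problem of choosing common-mode voltages and circulating currents. It does not enforce duty-cycle limits.
3. Theorem 3 gives the least number of arms of a converter that links isolated two- and three-terminal systems and has no singular operating point among nondegenerate voltages.

Section II states the model and the problem. Section III separates the dynamics and proves the rigidity criterion. The controller is built in Section IV, and Section V treats resistive losses. Section VI applies the criterion to the choice of a topology.

*Notation:* The entrywise product is $\circ$, and $|\cdot|$ is the Euclidean or Frobenius norm. The matrix $M$ has columns $M_l$ and pseudo-inverse $M^+$. The all-ones vector is $\mathbf 1$, and $\Pi$ is the orthogonal projector onto $\mathbf 1^\perp$. Time averages are written $\langle\cdot\rangle$. A test function is smooth with compact support in the open interval considered. The constant $K$ may change from line to line.

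## II. Problem statement

Consider a connected graph with $n\ge2$ nodes, $m$ arms and incidence matrix $D\in\mathbb R^{n\times m}$. Parallel arms are allowed, self-loops are not. Let $V$ be the node potentials and $I$ the currents injected at the nodes from outside. The arm voltages and currents satisfy
$$v=D^\top V,\qquad Di=I .$$

Arm $e$ is an inductor $L_e>0$ in series with a bridge, whose dc side stores an energy $W_e$. As in [1], components are ideal and switching is averaged:
$$L_e\frac{di_e}{dt}=v_e-E_e(W_e)\,d_e,\qquad \frac{dW_e}{dt}=E_e(W_e)\,d_e\,i_e+g_e(t).\tag{1}$$
The dc voltage $E_e$ is a positive, continuous and nondecreasing function of $W_e>0$. It equals $\sqrt{2W_e/C_e}$ for a capacitor and is constant for an ideal source. The exogenous power $g_e$ represents a generator or consumer on the dc side.

The duty cycle is limited to $[\underline d_e,1]$, with $\underline d_e=0$ for a half bridge and $\underline d_e=-1$ for a full bridge. A trajectory is *admissible* if these limits hold and all $W_e>0$. It is *strictly admissible* if, moreover, $d$ is continuous and never touches the limits.

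The arm energies $H_e=W_e+L_ei_e^2/2$ obey
$$\dot H=v\circ i+g.\tag{2}$$

The nodes are partitioned into $r$ *ports*, attached to mutually isolated external circuits. Each circuit senses only the potential differences between its own terminals, and its currents sum to zero. It is otherwise arbitrary. An internal node is a port with one terminal. Two systems between which no common-mode voltage is allowed count as one port.

The *terminal trajectory* consists of the potential differences within the ports and of $I$, as functions of time. These voltages and $g$ are assumed continuous, and $I$ is assumed $C^1$. The circuit of [1] is the case $n=2$, $r=1$, with half bridges and ideal sources.

**Problem 1.** (a) Find all changes of $H$ that can be produced without changing the terminal trajectory. (b) Whenever possible, design a load-independent feedback that leaves the terminal trajectory unchanged, assigns the mean value of $\Pi H$, and minimizes a quadratic cost in the arm currents and common-mode voltages.

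The customary approach to (b) is a slow outer loop acting on powers averaged over a line period. Following the aim of [1], we avoid any such separation of time scales.

## III. Change of coordinates

### A. Separation of dynamics

Let $L=\operatorname{diag}(L_e)$, $Y=DL^{-1}D^\top$ and $N=L^{-1}D^\top Y^+$. Let $\kappa=m-n+1$, and choose $Z\in\mathbb R^{m\times\kappa}$ with $\operatorname{Im}Z=\ker D$ and $Z^\top LZ=\mathrm{Id}$. Let the columns of $S\in\mathbb R^{n\times(r-1)}$ be the indicators of the first $r-1$ ports, and put $U=D^\top S$.

Since $\ker Y=\mathbb R\mathbf 1$, the matrix $S^\top YS$ is positive definite. Hence $\mathbb R^n=\mathcal P\oplus\operatorname{Im}S\oplus\mathbb R\mathbf 1$, where $\mathcal P=\{V:\mathbf 1^\top V=0,\ S^\top YV=0\}$. Dropping the irrelevant last component, write
$$V=V^\circ+Su,\quad V^\circ\in\mathcal P,\qquad c=Z^\top Li .$$
The vector $V^\circ$ carries the same information as the port voltages, and $u$ collects the common-mode voltages. Put $v^\circ=D^\top V^\circ$ and $i^\circ=NI$.

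The next lemma is the graph version of [1, Lemma 1]. Decompositions of this kind also appear in [7], [8].

**Lemma 1.** *The bridge voltages have a unique decomposition*
$$\operatorname{diag}(E)\,d=D^\top(\mu+S\nu)-LZ\lambda,\qquad \mu\in\mathcal P .$$
*In these coordinates $u=\nu$, and the model becomes*
$$\Sigma_T:\quad \dot I=Y(V^\circ-\mu),\tag{3}$$
$$\Sigma_H:\quad \dot c=\lambda,\qquad \dot H=(v^\circ+Uu)\circ(i^\circ+Zc)+g.\tag{4}$$

*Proof.* The decomposition follows from $\mathbb R^m=\operatorname{Im}D^\top\oplus\operatorname{Im}LZ$ and the splitting of $\mathbb R^n$ above. We have $i=i^\circ+Zc$, because both sides have the same images under $D$ and $Z^\top L$.

Multiplying the current equations in (1) by $Z^\top$ gives $\dot c=\lambda$. Multiplying them by $DL^{-1}$ gives $\dot I=Y(V^\circ-\mu)+YS(u-\nu)$. Since $S^\top I=0$, we get $S^\top YS(u-\nu)=0$, so $u=\nu$. The last equation is (2). ∎

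- $\Sigma_T$, together with the external circuits, determines the terminal trajectory. Its only input is $\mu$.
- $\Sigma_H$ is driven by that trajectory and never acts back on it.

A *hidden control* is a pair $y=(u,c)$, with $u$ piecewise continuous and $c$ continuous and piecewise $C^1$. System (4) makes sense for every $H$. Its solutions are realized by
$$W_e=H_e-\tfrac12L_ei_e^2,\qquad d_e=\frac{v_e-L_e\,di_e/dt}{E_e(W_e)},\tag{5}$$
whenever these values are admissible.

*Remark (Casimir functions).* The entries of $c$ are normalized loop fluxes. For $n=2$ they span the Casimir functions of [1]. They can be steered freely on every graph. What depends on the graph is whether steering them moves energy, and this is decided by the bilinear equation in (4).

### B. Geometric interpretation

Fix a time interval. Choose a matrix $P$ whose columns span
$$\operatorname{span}\{V^\circ(t)\}+\operatorname{Im}S,$$
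and draw node $a$ at the point $x_a$ given by row $a$ of $P$. We call this drawing the *voltage diagram*. Only $\operatorname{Im}D^\top P$ will matter. For sinusoidal signals, $x_a$ can therefore be taken to list the phasors of node $a$ at all frequencies, followed by the indicator of its port.

A *parallel redrawing* is a vector $w\in\mathbb R^m$ for which there are points $x'_a$ with
$$x'_a-x'_b=w_e\,(x_a-x_b)\quad\text{for every arm }e=(a,b).$$
Since $\operatorname{Im}D^\top=\ker Z^\top$, the redrawings form the space
$$\Lambda_0=\{w:\ Z^\top\operatorname{diag}(w)D^\top P=0\}.\tag{6}$$
The diagram is *rigid* if $\Lambda_0=\mathbb R\mathbf 1$. The terminal currents select a subspace
$$\Lambda=\{w\in\Lambda_0:\ U^\top\operatorname{diag}(w)\,i^\circ(t)=0\ \text{for all }t\}.\tag{7}$$
It contains $\mathbf 1$, because $U^\top i^\circ=S^\top I=0$. It equals $\Lambda_0$ when $I=0$ or $r=1$.

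**Theorem 1.** *Fix $g$ and a terminal trajectory on $[0,T]$, with $T>0$ arbitrary. Let $(\bar u,\bar c,\bar H)$ be a solution of $\Sigma_H$.*

*(i) For every $w\in\Lambda$ and every hidden control,*
$$\frac{d}{dt}\,w^\top H=w^\top(v^\circ\circ i^\circ+g).\tag{8}$$

*(ii) The values $H(T)$ reachable in $\Sigma_H$ from $(\bar c(0),\bar H(0))$ form exactly the affine space $\bar H(T)+\Lambda^\perp$. Each $\bar H(T)+h$ in this space is reached by adding to $(\bar u,\bar c)$ test functions with*
$$\|(\delta u,\delta c)\|_{C^1}\le K\big(|h|+|h|^{1/2}\big).$$

*(iii) If the given solution is strictly admissible, the trajectory in (ii) is admissible for small $h$. Suppose in addition that the data and the given solution are $T$-periodic. Let $h\in\Lambda^\perp$ have any size, and assume that $(\bar u,\bar c,\bar H+h)$ is also strictly admissible. Then an admissible trajectory with the same terminal trajectory joins the first solution to the second in finitely many periods.*

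*In particular, for given port voltages, every redistribution that conserves total energy is reachable in $\Sigma_H$ for all terminal currents if and only if the voltage diagram is rigid.*

*Proof.* (i) Expand $(v^\circ+Uu)^\top\operatorname{diag}(w)(i^\circ+Zc)$. Both terms containing $c$ vanish by (6), and the remaining term containing $u$ vanishes by (7).

(ii) By (i), nothing outside $\bar H(T)+\Lambda^\perp$ is reachable. Let $\bar v,\bar\imath$ be the arm signals of the given solution. A perturbation changes $H(T)$ by
$$\Phi(\delta u,\delta c)=\int_0^T\big(\bar v\circ Z\delta c+U\delta u\circ\bar\imath+U\delta u\circ Z\delta c\big)\,dt .\tag{9}$$
Let $\mathcal B=\operatorname{span}\{U_j\circ Z_l\}$. Modulo $\mathcal B$, the map $\Phi$ coincides with the linear map
$$\mathcal A(\delta u,\delta c)=\int_0^T\big(v^\circ\circ Z\delta c+U\delta u\circ i^\circ\big)\,dt,$$
which we restrict to test functions.

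A vector $w$ is orthogonal to $\mathcal B$ exactly when $Z^\top\operatorname{diag}(w)U=0$. It is orthogonal to $\operatorname{Im}\mathcal A$ exactly when $Z^\top\operatorname{diag}(w)v^\circ$ and $U^\top\operatorname{diag}(w)i^\circ$ vanish on $[0,T]$. These are the conditions (6) and (7). Therefore
$$\operatorname{Im}\mathcal A+\mathcal B=\Lambda^\perp .$$

Choose a finite-dimensional space $\mathcal F$ of scalar test functions such that $\mathcal A$ attains its whole range on signals with components in $\mathcal F$. For $h\in\Lambda^\perp$, choose such a signal $(u^1,c^1)$, linearly in $h$, with $h-\mathcal A(u^1,c^1)\in\mathcal B$. Then there is $\beta\in\mathbb R^{\kappa\times(r-1)}$ with
$$h-\Phi(u^1,c^1)=\sum_jU_j\circ Z\beta_j,\qquad |\beta|\le K(|h|+|h|^2).$$

Fix test functions $\psi=(\psi_1,\dots,\psi_{r-1})$ that are orthonormal in $L^2(0,T)$ and orthogonal to $\mathcal F$ and to all components of $\bar v$ and $\bar\imath$. They exist because only finitely many linear conditions are imposed. Put
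$$\delta u=u^1+|\beta|^{1/2}\psi,\qquad \delta c=c^1+|\beta|^{-1/2}\beta\psi,$$
omitting the last terms if $\beta=0$. In (9), every term linear in $\psi$ integrates to zero, and the term quadratic in $\psi$ gives $\sum_jU_j\circ Z\beta_j$. Thus $\Phi(\delta u,\delta c)=h$, with the stated bound.

(iii) As $h\to0$, the perturbations of $v$, $i$, $di/dt$ and $H$ tend to zero uniformly on $[0,T]$. The first assertion follows from (5).

For the second, consider $(\bar u,\bar c,\bar H+sh)$ with $s\in[0,1]$. At each time, $W_e$ and $d_e$ are monotone in $s$. All these solutions are therefore strictly admissible, with a margin that is uniform in $(s,t)$ by compactness. Apply the perturbation associated with $h/p$ in each of $p$ consecutive periods. During period $k=0,\dots,p-1$, the signals $v,i,di/dt,H$ stay within $O(p^{-1/2})$ of the solution with $s=k/p$. The trajectory is admissible for large $p$, and its total displacement is $h$.

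The last statement follows from $\mathbb R\mathbf 1\subseteq\Lambda\subseteq\Lambda_0$, with $\Lambda=\Lambda_0$ at $I=0$. ∎

*Remark (Locked energies).* For $w=\mathbf 1$, equation (8) is conservation of energy, and the redrawing is a dilation. Every other element of $\Lambda$ is a further conservation law: a weighted sum of arm energies that no hidden control can influence.

*Remark (Origin of the construction).* Pairing a common-mode voltage with a circulating current of the same shape is established practice in multilevel converters [13]. It is also the mechanism behind sinusoidal steering of nonholonomic systems [14].

### C. Reformulation of Problem 1(b)

From now on, $\mu$ is produced by any controller that achieves terminal regulation in the following sense. That controller may use the total energy $\mathbf 1^\top H$, which hidden controls do not affect.

Let $f(t)\in\mathbb R^q$ list the functions $\sqrt2\cos\omega t$ and $\sqrt2\sin\omega t$ for finitely many known positive frequencies, and possibly the constant $1$. Thus $\langle ff^\top\rangle=\mathrm{Id}$. The frequencies need not be commensurate.

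**Assumption 1.** The signals $V^\circ-Af$, $I-Bf$ and $g-\bar g$ decay exponentially, and $\dot I$ is bounded. The voltage reference $A$ is known, while the constants $\theta=(B,\bar g)$ are unknown. Total mean power is balanced: $\operatorname{tr}(A^\top B)+\mathbf 1^\top\bar g=0$.

The *reference diagram* is the one with $P=[A\ \ S]$. The cost is the long-run average of
$$i^\top Ri+u^\top Qu,\qquad R\succ0,\quad Q\succ0,$$
which weighs conduction losses against common-mode voltage.

Keeping $H$ bounded is a bilinear constraint on $(u,c)$, so the problem is not convex. It becomes convex in the second moments, in the spirit of the lossless S-procedure [15]. Let $z=(f,y)$ and
$$\mathcal X=\left\{X=\begin{bmatrix}\mathrm{Id}_q&G^\top\\G&M\end{bmatrix}\succeq0\right\}.$$
The steady-state signals
$$v=D^\top Af+Uu,\qquad i=NBf+Zc\tag{10}$$
are linear in $z$. Hence
$$J(X,\theta)=\langle i^\top Ri+u^\top Qu\rangle,\qquad \pi(X,\theta)=\Pi\langle v\circ i+\bar g\rangle$$
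are affine functions of $X=\langle zz^\top\rangle$, with coefficients polynomial in $\theta$. Because $Z$ is injective, $|X|\le K(1+J(X,\theta))$ on $\mathcal X$, locally uniformly in $\theta$. Define the semidefinite program
$$J^\star(\theta)=\min\{J(X,\theta):\ X\in\mathcal X,\ \pi(X,\theta)=0\}.\tag{11}$$

Fix $r-1+\kappa$ carriers $\sigma_j=\sqrt2\cos\Omega_jt$, with distinct positive frequencies that do not occur in $f$. Put
$$\phi=(f,\sigma),\qquad F(X)=\big[\,G\ \ \ (M-GG^\top)^{1/2}\,\big].$$
The map $F$ is continuous on $\mathcal X$.

**Proposition 1.** *Under Assumption 1, every bounded hidden control that keeps $H$ bounded has an average cost whose lower limit is at least $J^\star(\theta)$. Conversely, if $X$ is feasible in (11), then $y=F(X)\phi$ keeps $H$ bounded and has average cost $J(X,\theta)$.*

*Proof.* Take times $t_j\to\infty$ realizing the lower limit. Along a subsequence, $t_j^{-1}\int_0^{t_j}zz^\top dt$ converges to some $X\in\mathcal X$. Exponentially decaying terms do not affect averages. The lower limit is therefore $J(X,\theta)$, and $\pi(X,\theta)=\lim\Pi H(t_j)/t_j=0$.

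Conversely, $\langle\phi\phi^\top\rangle=\mathrm{Id}$ shows that $y=F(X)\phi$ has moment matrix $X$. Feasibility and the balance of total power give $\langle v\circ i+\bar g\rangle=0$ in (10). So $\dot H$ is a trigonometric polynomial of zero mean plus an exponentially decaying term. ∎

For $y=F\phi$ in (10), let $\rho(t;F,B)$ denote the zero-mean primitive of $v\circ i-\langle v\circ i\rangle$. This energy ripple is a trigonometric polynomial with fixed frequencies and with coefficients polynomial in $(F,B)$.

## IV. Control design

We first treat planning and steering for a given load, and then close the loop around an estimate. Both steps use the linear map
$$\mathcal R(\alpha,\beta)=\sum_{l=1}^q(D^\top A)_l\circ Z\alpha_l+\sum_{j=1}^{r-1}U_j\circ Z\beta_j,$$
where $\alpha\in\mathbb R^{\kappa\times q}$ and $\beta\in\mathbb R^{\kappa\times(r-1)}$. By (6), $\operatorname{Im}\mathcal R=\Lambda_0^\perp$. This equals $\mathbf 1^\perp$ exactly when the reference diagram is rigid.

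### A. Control design with known load

#### 1) Planning

**Proposition 2.** *Let the reference diagram be rigid. For all $X\in\mathcal X$ and $\theta$, there is $X'\in\mathcal X$ with*
$$\pi(X',\theta)=0,\qquad |X'-X|\le K|\pi(X,\theta)|,$$
*where $K$ is uniform on bounded sets of $(X,\theta)$. In particular, (11) has a solution.*

*Proof.* Start from $(u,c)=F(X)\phi$, and set
$$(\alpha,\beta)=-\mathcal R^+\pi(X,\theta),\qquad \tilde\beta=\beta-\alpha\langle fu^\top\rangle .$$
Take $r-1$ further carriers $\sigma'$ at new frequencies. Add $|\tilde\beta|^{1/2}\sigma'$ to $u$, and add $\alpha f+|\tilde\beta|^{-1/2}\tilde\beta\sigma'$ to $c$, omitting the carrier terms if $\tilde\beta=0$.

The mean power changes by $\mathcal R(\alpha,\beta)=-\pi(X,\theta)$. Since $\sigma'$ is orthogonal to $\phi$, the moment matrix changes by $O(|\alpha|+|\tilde\beta|)$. Thus (11) is feasible, and coercivity of $J$ gives a minimizer. ∎

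The solutions of (11) form a closed convex set. Let $X^\star$ be its element of least norm, and write $F^\star=F(X^\star)$ and $\rho^\star=\rho(\cdot\,;F^\star,B)$.

#### 2) Steering

Fix any $T>0$. Put $t_k=kT$, and call $[t_k,t_{k+1}]$ window $k$. Let $\mathcal E$ be the span of all translates of the components of $\phi$ and of their products with $t$. It is finite-dimensional and invariant under translation.

The components of $f$ are linearly independent on $(0,T)$. We can therefore fix vectors of test functions $f^\#$ and $\psi$ such that
$$\int_0^Tf^\#f^\top dt=\mathrm{Id}_q,\qquad \int_0^T\psi\psi^\top dt=\mathrm{Id}_{r-1},$$
with $\psi$ orthogonal to $\mathcal E$ and to $f^\#$. We have $f(t+t_k)=O_kf(t)$ for an orthogonal matrix $O_k$. The signals
$$f^{\#k}(t)=O_kf^\#(t-t_k),\qquad \psi^k(t)=\psi(t-t_k)$$
satisfy the same relations on window $k$, with bounds independent of $k$.

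Given a nominal control $(\bar u,\bar c)$ and $h\in\mathbf 1^\perp$, define
$$\begin{gathered}(\alpha,\beta)=\mathcal R^+h,\qquad \tilde\beta=\beta-\alpha\int_{t_k}^{t_{k+1}}f^{\#k}\bar u^\top dt,\\ \delta u=|\tilde\beta|^{1/2}\psi^k,\qquad \delta c=\alpha f^{\#k}+|\tilde\beta|^{-1/2}\tilde\beta\psi^k,\end{gathered}\tag{12}$$
again omitting the terms in $\psi^k$ if $\tilde\beta=0$.

**Proposition 3.** *Let the reference diagram be rigid, and let the components of $(\bar u,\bar c)$ belong to $\mathcal E$ on window $k$. For the signals (10) and every $B$, the correction (12) changes $\int_{t_k}^{t_{k+1}}v\circ i\,dt$ by exactly $h$. Its $C^1$ norm is at most $K(|h|+|h|^{1/2})$, uniformly in $k$ for bounded $\bar u$.*

*Proof.* Use (9). Terms linear in $\psi^k$ vanish. The product of $\bar v$ with $Z\alpha f^{\#k}$ contributes $\mathcal R(\alpha,\beta-\tilde\beta)$, and the term quadratic in $\psi^k$ contributes $\mathcal R(0,\tilde\beta)$. The sum is $h$. The bound is read from (12). ∎

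### B. Control design with unknown load

Let $H^r$ be the desired mean energies. The controller repeats the steering step on each window, as in iterative state steering [16]. On window $0$ it sets $u=0$ and drives $c$ linearly to zero. Put $F_0=0$. At each $t_k$ with $k\ge1$, it performs three operations.

*Estimation.* From the measurements on the previous window, compute $\theta_k=(B_k,\bar g_k)$ by
$$B_k=\int_{t_{k-1}}^{t_k}I\,(f^{\#(k-1)})^\top dt,\qquad \bar g_k=\frac1T\Big(H(t_k)-H(t_{k-1})-\int_{t_{k-1}}^{t_k}v\circ i\,dt\Big).$$
In this subsection the subscript $k$ always refers to the window.

*Planning.* Solve the Tikhonov-regularized convex problem
$$X_k=\arg\min\{J(X,\theta_k)+|X|^2/k:\ X\in\mathcal X,\ \pi(X,\theta_k)=0\}.$$
Set $F_k=F(X_k)$ and $\rho_k=\rho(\cdot\,;F_k,B_k)$.

*Steering.* On window $k$, take the nominal control
$$\bar y(t)=\Big(F_{k-1}+\frac{t-t_k}{T}(F_k-F_{k-1})\Big)\phi(t).$$
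Let $\bar v,\bar\imath$ be given by (10) with $\bar y$ and $B_k$. Add to $\bar y$ the correction (12) for
$$h_k=\Pi\Big(H^r+\rho_k(t_{k+1})-H(t_k)-\int_{t_k}^{t_{k+1}}(\bar v\circ\bar\imath+\bar g_k)\,dt\Big).\tag{13}$$
The resulting $c$ is continuous, and it is implemented through $\lambda=\dot c$.

**Proposition 4.** *If Assumption 1 holds and the reference diagram is rigid, then $X_k\to X^\star$.*

*Proof.* By (2), $\bar g_k$ is the mean of $g$ over the previous window. The estimates thus do not depend on the hidden control, and $|\theta_k-\theta|\le K\gamma^k$ for some $\gamma\in(0,1)$.

By Proposition 2, some point within $K\gamma^k$ of $X^\star$ is feasible for $\theta_k$. Hence
$$J(X_k,\theta_k)+|X_k|^2/k\le J^\star(\theta)+|X^\star|^2/k+K\gamma^k .\tag{14}$$
Coercivity shows that $X_k$ is bounded. By Proposition 2 again, some point within $K\gamma^k$ of $X_k$ is feasible for $\theta$, so $J(X_k,\theta_k)\ge J^\star(\theta)-K\gamma^k$. Combining this with (14) gives
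$$|X_k|^2\le|X^\star|^2+Kk\gamma^k .$$
Every limit point of $X_k$ is therefore feasible, optimal, and of norm at most $|X^\star|$. It must equal $X^\star$. ∎

**Theorem 2.** *Fix the voltage reference $A$.*

*(i) Suppose that the reference diagram is rigid. For every $T>0$, every $H^r$, all data satisfying Assumption 1 and every initial state of $\Sigma_H$, the controller above leaves the terminal trajectory unchanged, keeps $H$ bounded, and achieves*
$$y(t)-F^\star\phi(t)\to0,\qquad \Pi\big(H(t)-H^r-\rho^\star(t)\big)\to0 .$$
*Its average cost is $J^\star(\theta)$, the minimum over all bounded hidden controls that keep $H$ bounded.*

*(ii) Suppose that the reference diagram is not rigid. Then there are data satisfying Assumption 1, with $I=0$ and arbitrarily small $g$, for which every hidden control makes $H$ unbounded and empties some arm in finite time.*

*Proof.* (i) The terminal trajectory is unchanged by Lemma 1. By Proposition 4, $F_k\to F^\star$. Define the sampled error
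$$\eta_{k+1}=\Pi\big(H(t_{k+1})-H^r-\rho_k(t_{k+1})\big).$$
Let $\hat v,\hat\imath$ be given by (10) with $B_k$ and the control actually applied. By (13) and Proposition 3,
$$\eta_{k+1}=\Pi\int_{t_k}^{t_{k+1}}\big(v\circ i-\hat v\circ\hat\imath+g-\bar g_k\big)\,dt .$$
On window $k$, the differences $v-\hat v$, $i-\hat\imath$ and $g-\bar g_k$ do not depend on the control. They are $O(\gamma^k)$ for some $\gamma\in(0,1)$. The control itself is bounded by $K(1+|h_k|)$. Therefore
$$|\eta_{k+1}|\le K\gamma^k(1+|h_k|).\tag{15}$$

For $k\ge2$, equation (13) also gives
$$h_k+\eta_k=\Pi\Big(\rho_k(t_{k+1})-\rho_{k-1}(t_k)-\int_{t_k}^{t_{k+1}}(\bar v\circ\bar\imath+\bar g_k)\,dt\Big).$$
If $(F_{k-1},B_{k-1})$ were equal to $(F_k,B_k)$, the right side would be $-T\pi(X_k,\theta_k)=0$. It is thus $O(|F_k-F_{k-1}|+|B_k-B_{k-1}|)$, which tends to zero.

Now (15) yields $|\eta_{k+1}|\le K\gamma^k(1+|\eta_k|)$. Hence $\eta_k\to0$ and $h_k\to0$. The corrections vanish in the limit, so $y-F^\star\phi\to0$ and $\dot H-\dot\rho^\star\to0$. Together with $\eta_k\to0$, this proves the convergence of $\Pi H$ between sampling times as well.

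The total energy is bounded by (8) and Assumption 1. The average cost equals that of $F^\star\phi$, and Proposition 1 shows that it is minimal.

(ii) Choose a nonzero $w\in\Lambda_0\cap\mathbf 1^\perp$, as small as desired. Take $V^\circ=Af$, $I=0$ and $g=w$. By (8), $\mathbf 1^\top H$ is constant, while $w^\top H$ grows at the rate $|w|^2$. Positive vectors with a fixed sum form a bounded set, so some $H_e$ reaches zero in finite time. ∎

*Remark (No frequency separation).* The window $T$ may be shorter than every period in $f$. If the terminal signals and $g$ are in steady state from the start, then $\eta_k=0$ for all $k\ge2$. Short windows require large injected signals.

*Remark (Duty-cycle limits).* Theorem 2(i) concerns $\Sigma_H$ and does not enforce the limits. However, adding a multiple of $\mathbf 1$ to $H(0)$ does not change the hidden control, and $v-L\,di/dt$ is bounded. For full bridges on capacitors, (5) shows that each closed-loop trajectory is admissible once the common energy level is high enough. Part (ii) and the lower bound $J^\star$ hold with or without limits.

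## V. Discussion about robustness

### A. Inductors and storage elements

The spaces $\Lambda_0$ and $\Lambda$ depend neither on $L$ nor on the functions $E_e$. For $\Lambda_0$, note that changing $L$ alters $V^\circ$ only by elements of $\operatorname{Im}S+\mathbb R\mathbf 1$. For $w\in\Lambda_0$, write $\operatorname{diag}(w)U=D^\top S'$. Condition (7) then reads $S'^\top I(t)=0$. The criterion can thus be checked without component values.

### B. Series resistances

Give arm $e$ a resistance $\tau R_e$, with $R_e>0$ and $\tau>0$. The pre-feedback of [1] restores the current equations of Lemma 1, while $\dot H_e$ gains the term $-\tau R_ei_e^2$. A locked energy can now be changed, but only by dissipation.

**Proposition 5.** *Let $V^\circ=Af$ and $g=\bar g$.*

*(i) Let $I=Bf$ and $w\in\Lambda$, with $\max_e|w_e|\le1$. For every $\tau>0$, any hidden control that keeps $w^\top H$ bounded dissipates on average at least $|w^\top\langle v^\circ\circ i^\circ+\bar g\rangle|$.*

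*(ii) Let the reference diagram be rigid and $\operatorname{tr}(A^\top B)+\mathbf 1^\top\bar g=0$. Let $B'f$ be a terminal current with $\operatorname{tr}(A^\top B')\ne0$. For small $\tau$, there is a steady state with $I=(B+sB')f$, $s=O(\tau)$, bounded $H$, and dissipation $O(\tau)$.*

*Proof.* (i) The right side of (8) gains the term $-\tau\sum_ew_eR_ei_e^2$, whose modulus is at most the dissipated power. Average over time.

(ii) Take $u=\sigma'$ and $c=\alpha f+\beta\sigma'$, with $r-1$ carriers $\sigma'$. Then
$$\langle\dot H\rangle=\langle D^\top Af\circ N(B+sB')f\rangle+\mathcal R(\alpha,\beta)+\bar g-\tau\big(R_e\langle i_e^2\rangle\big)_e .$$
At $\tau=0$, this is an affine map of $(s,\alpha,\beta)$ onto $\mathbb R^m$, and it has a zero with $s=0$. The implicit function theorem gives a zero within $O(\tau)$ of that point. ∎

As the resistances vanish, a rigid network thus corrects a power mismatch with vanishing loss. A mismatch along a locked energy has to be burnt, however small the resistances are.

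## VI. Applications to converter topologies

### A. Graph conditions

Let $\ell=\operatorname{rank}D^\top P$ be the affine dimension of the diagram. Equation (6) imposes at most $\kappa\ell$ conditions on $m=\kappa+n-1$ unknowns. Rigidity therefore requires
$$\kappa(\ell-1)\ge n-2 .\tag{16}$$
With one port and constant voltages, $\ell\le1$, which forces $n=2$. In that setting, the parallel interconnection of [1] is the only one whose distribution is free.

For $r=1$, Theorem 1 makes two classical results applicable.

- *One frequency.* Suppose that no arm voltage is identically zero and the phasors are not collinear. Rotating a redrawing by $90^\circ$ gives an infinitesimal motion of the phasor diagram, viewed as a planar bar framework. The distribution is therefore free exactly when that framework is infinitesimally rigid. For generic phasors, this holds exactly when some spanning subgraph has $2n-3$ arms, with at most $2n'-3$ of them on any $n'\ge2$ nodes [17].
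- *Generic voltages on $\ell\ge2$ waveforms.* Replace each arm by $\ell-1$ copies. Rigidity holds exactly when one can select $\ell n-\ell-1$ copies, with at most $\ell n'-\ell-1$ of them on any $n'\ge2$ nodes [11].

Isolated ports place the nodes in special positions, so these generic counts do not settle that case. We argue on cycles instead. For a node $a$ on an oriented cycle, define its *jump* $\Delta(a)$ as the weight $w_e$ of the arm entering $a$ minus the weight of the arm leaving it. The vector $w$ is a redrawing exactly when every redrawn cycle closes:
$$\sum_a\Delta(a)\,x_a=0 .\tag{17}$$
The jumps always sum to zero. The port coordinates in (17) then show that they sum to zero within each port.

Call a port *nondegenerate* if the voltages from one of its terminals to the others are linearly independent functions of time. For two terminals, this means a voltage that is not identically zero. For a sinusoidal three-phase port, it means that the three phasors are not collinear. When all ports are nondegenerate, every redrawing obeys two rules.

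- **R1.** If a cycle meets a port in only one node, the jump at that node is zero.
- **R2.** If the jumps of a cycle vanish outside one port, they all vanish, and $w$ is constant on the cycle.

Rule R2 holds because the points of a nondegenerate port are affinely independent.

**Proposition 6.** *Let $n\ge3$, and let the ports be nondegenerate, with voltages on pairwise disjoint finite sets of frequencies. The diagram is rigid if and only if the graph is 2-connected.*

*Proof.* In (17), the contribution of each port is a combination of its own line voltages. These contributions have disjoint frequencies, so each vanishes. By nondegeneracy, all jumps vanish. The redrawings are thus exactly the vectors that are constant on every cycle.

In a 2-connected graph, any two arms lie on a common cycle, so $w$ is constant. If there is a cut node, different constants can be chosen on its two sides. ∎

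### B. Known singular points

The failures recalled in the Introduction are all instances of Theorem 1.

*Delta.* A triangle is rigid exactly when it is not flat. The signed area of the phasor triangle is proportional to $|V_+|^2-|V_-|^2$, where $V_\pm$ are the sequence components. This is the singularity of [3].

*Star.* Here $\kappa=0$ and $\Lambda=\{w:\sum_ew_ei_e(t)\equiv0\}$. This space is $\mathbb R\mathbf 1$ exactly when the current phasors span the plane, that is, when $|I_+|\ne|I_-|$.

*Six-arm ring.* With isolated nondegenerate ports at different frequencies, the ring is rigid by Proposition 6. If the two neutral potentials must coincide, then $\ell\le4$ and (16) fails. This explains the common-mode voltage in [4]. At equal frequencies $\ell\le3$, so rigidity fails even with isolated ports.

*Matrix converter.* Take one frequency, nondegenerate three-phase voltages, and no common-mode freedom. A planar $K_{3,3}$ with two non-collinear triples is infinitesimally flexible exactly when its six points lie on a conic [18]. The converter is therefore singular exactly when its six phasors lie on a conic. Balanced voltages of equal amplitude lie on a circle, which accounts for the critical operating point at equal frequencies [5], [6]. The conic criterion also covers unbalanced voltages.

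### C. Least number of arms

Consider $r_2$ two-terminal systems and $r_3$ three-terminal systems, mutually isolated, with $r_2+r_3\ge2$. They have $n_T=2r_2+3r_3$ terminals in all. A network linking them may use any number of internal nodes. Call it *singularity-free* if its diagram is rigid whenever all ports are nondegenerate, whatever their waveforms and frequencies.

**Theorem 3.** *The least number of arms of a singularity-free network is*
$$n_T+1\quad\text{if }r_3\le2,\qquad\qquad n_T+2\quad\text{if }r_3\ge3 .$$

*Proof. Lower bound.* Suppose there are $r_1$ internal nodes, so that $n=n_T+r_1$ and $r=r_1+r_2+r_3$. Give all ports nondegenerate voltages in one common space of $q$ waveforms, with $q=2$ if $r_3\ge1$ and $q=1$ otherwise. Then $\ell\le r-1+q$, and (16) gives
$$\kappa(r+q-2)\ge n-2 .$$
If $\kappa\le1$, this implies $q\ge n-r=r_2+2r_3$, which is false. Hence $\kappa\ge2$, and
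$$m=n_T+r_1+\kappa-1\ge n_T+1 .$$
Equality requires $r_1=0$ and $\kappa=2$. In that case $2r\ge n-2=2r+r_3-2$, so $r_3\le2$.

*Construction for $r_3\ne2$.* Choose a largest port, and let $p\in\{2,3\}$ be the largest size among the other ports. Join two terminals of the chosen port by $p+1$ internally disjoint paths. Place its third terminal, if any, on one of the paths. For each other port, place its terminals on distinct paths. The network has $n_T+p-1$ arms, which is the claimed number.

Let $w$ be a redrawing, and let $a$ be a terminal of one of the other ports. Some path avoids that port. Together with the path through $a$, it forms a cycle to which R1 applies. The two arms at $a$ thus have equal weights. On every cycle, the jumps now vanish outside the chosen port. By R2, $w$ is constant on the union of any two paths, and hence everywhere.

*Construction for $r_3=2$.* Denote the three-terminal ports by $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$. Take the three paths
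$$a_1a_2a_3b_1,\qquad a_1b_3b_2b_1,\qquad a_1b_1 .$$
Insert the terminals of each two-terminal port on two different paths, by subdividing arms. The network has $n_T+1$ arms.

As before, R1 removes the jumps at the inserted terminals. The cycle formed by the first and third paths meets the port $\{b_1,b_2,b_3\}$ only in $b_1$. By R1 and R2, $w$ is constant on it. The same argument applies to the second and third paths, with the two ports exchanged. The two cycles share the third path, so $w$ is constant. ∎

For two three-phase systems, seven arms are thus necessary and sufficient, against nine in the matrix converter. For $r_3\ge3$ three-phase systems alone, the number is $3r_3+2$, against $6r_3$ for modular multilevel converters on a common dc link. These counts say nothing about the voltage and current ratings of the arms.

## VII. Conclusion

The separation found in [1] for parallel buck converters is the simplest case of a geometric law. In an averaged lossless network of bridge converters with individual storage, loop fluxes can always be steered independently of the terminals. Stored energies can be steered for every load exactly when the voltage diagram is parallel rigid. Under Assumption 1, the same condition decides whether load-independent optimal balancing is possible. It also explains the known singular operating points and fixes the least number of arms needed to avoid them.

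Three questions remain. The first is to attain the optimal cost under hard duty-cycle limits, which Theorem 1 respects but the feedback does not enforce. The second is to minimize the total rating of the arms rather than their number. The third is to treat arms that share a capacitor, as in parallel boost converters, which model (1) does not cover.

## References

[1] J. Kreiss, J.-F. Trégouët, D. Eberard, R. Delpoux, J.-Y. Gauthier and X. Lin-Shi, "Hamiltonian point of view on parallel interconnection of buck converters," extended version, arXiv:1912.07703, 2019.

[2] J.-F. Trégouët and R. Delpoux, "New framework for parallel interconnection of buck converters: Application to optimal current-sharing with constraints and unknown load," *Control Eng. Pract.*, 2019.

[3] E. Behrouzian and M. Bongiorno, "Investigation of negative-sequence injection capability of cascaded H-bridge converters in star and delta configuration," *IEEE Trans. Power Electron.*, 2017.

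[4] L. Baruschka and A. Mertens, "A new three-phase AC/AC modular multilevel converter with six branches in hexagonal configuration," *IEEE Trans. Ind. Appl.*, 2013.

[5] F. Kammerer, M. Gommeringer, J. Kolb and M. Braun, "Energy balancing of the modular multilevel matrix converter based on a new transformed arm power analysis," *EPE ECCE Europe*, 2014.

[6] B. Fan et al., "A branch current reallocation based energy balancing strategy for the modular multilevel matrix converter operating around equal frequency," *IEEE Trans. Power Electron.*, 2018.

[7] P. Himmelmann and M. Hiller, "A generalized approach to the analysis and control of modular multilevel converters," *PCIM Europe*, 2017.

[8] D. Karwatzki and A. Mertens, "Generalized control approach for a class of modular multilevel converter topologies," *IEEE Trans. Power Electron.*, 2018.

[9] B. Fan, K. Wang, P. Wheeler, C. Gu and Y. Li, "An optimal full frequency control strategy for the modular multilevel matrix converter based on predictive control," *IEEE Trans. Power Electron.*, 2018.

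[10] "Multivariable control of modular multilevel converters with convergence and safety guarantees," arXiv:2403.18371, 2024.

[11] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemp. Math. 197, AMS, 1996.

[12] S. Zhao and D. Zelazo, "Bearing rigidity and almost global bearing-only formation stabilization," *IEEE Trans. Autom. Control*, 2016.

[13] A. J. Korn, M. Winkelnkemper and P. Steimer, "Low output frequency operation of the modular multi-level converter," *IEEE ECCE*, 2010.

[14] R. M. Murray and S. S. Sastry, "Nonholonomic motion planning: Steering using sinusoids," *IEEE Trans. Autom. Control*, 1993.

[15] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, 1993.

[16] P. Lucibello and G. Oriolo, "Robust stabilization via iterative state steering with an application to chained-form systems," *Automatica*, 2001.

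[17] G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Eng. Math.*, 1970. The result was first proved by H. Pollaczek-Geiringer, *Z. Angew. Math. Mech.*, 1927.

[18] E. D. Bolker and B. Roth, "When is a bipartite graph a rigid framework?" *Pacific J. Math.*, 1980.
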